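# Routing and Wavelength Assignment Within a Constant Factor on Topologies of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xue *et al.* gave a fast algorithm for choosing link-disjoint lightpaths of maximum weight on a tree, for use in a heuristic for routing and wavelength assignment (RWA) on other topologies. We give an algorithm with a constant-factor guarantee on every undirected network of bounded treewidth. If requests in a network of treewidth $r$ can be routed fractionally with load at most an integer $L$, then they can be carried by one-hop lightpaths on $C(r)L$ wavelengths, where $C(r)$ is a large constant depending only on $r$. No wavelength conversion and no additional fibers are needed. For fixed $r$, this yields polynomial-time constant-factor approximations for minimizing the number of wavelengths and for maximizing the weighted traffic on any given number of wavelengths. Maximum-weight edge-disjoint paths is a special case. A minor-closed family of topologies admits a wavelength bound linear in the load if and only if it has bounded treewidth.**

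***Index Terms*— WDM networks, wavelength assignment, edge-disjoint paths, treewidth, approximation algorithms.**

## I. Introduction

In a wavelength-division multiplexed (WDM) network without converters, a one-hop connection occupies a *lightpath*, which is a route with one wavelength reserved on all of its fibers. The RWA problem has two standard forms. One carries all requests on as few wavelengths as possible. The other carries as much traffic as possible on a given number of wavelengths.

Datta *et al.* [10] approached general networks by cutting each wavelength plane into trees and optimizing on each tree. Xue *et al.* [20] reduced the time for this step to $O(n^2+n\mathcal D^2)$ on a tree with $n$ nodes and maximum degree $\mathcal D$. The tree algorithm handles arbitrary traffic weights, but the surrounding heuristic comes with no guarantee. This raises the question of how far a topology can be from a tree while RWA remains nearly solvable for arbitrary traffic.

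The natural benchmark is the *load* $L$, the number of wavelengths that would suffice if requests could be split and every node could convert wavelengths. We prove the following for undirected networks of any fixed treewidth $r$, with arbitrary degrees and arbitrary numbers of fibers per link.

1. All requests can be carried on $C(r)L$ wavelengths (Theorem 5.1).
2. For any weights and any number of wavelengths, one can carry a $1/(4C(r))$ fraction of the fractional optimum (Theorem 5.2).

Both algorithms run in polynomial time. A bound as in the first statement fails on every minor-closed family of unbounded treewidth (Corollary 5.1).

Constant factors for minimizing wavelengths are classical on trees, rings, and trees of rings [18]. For weighted edge-disjoint paths, they are known on capacitated trees [5], [14] and outerplanar graphs [16]. The authors of [16] ask how far one can go beyond trees, and observe that their single-tree method appears to stop at outerplanar graphs. On bounded treewidth, Chekuri, Naves, and Shepherd [6] obtained a constant factor for *unit* weights, and Ene *et al.* [11] improved it to $O(r^3)$. The standard reductions from these results to arbitrary weights, or to wavelength minimization, lose a logarithmic factor. To our knowledge, no published work removes this loss for all fixed $r$.

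Results that ignore wavelengths include integral routing with constant congestion on series-parallel and $k$-outerplanar graphs [7], and the recent constant fractional flow-cut gap for bounded treewidth [17]. We use neither.

Our proof borrows several ideas. Lemma 2.1 is the standard protrusion decomposition [2]. Lemma 2.2 resembles the rerouting arguments of [8], [9], and Lemma 4.1 is the grouping technique used in [4]. Removing a small cut to lower the width appears in [6], [11]. Corollary 3.1 is a version of a decomposition of Bojańczyk and Pilipczuk [3], whose idea of spreading requests over subregions underlies Section III.

Section II gives definitions. Section III builds a network of thick, link-disjoint cables inside the given network. Section IV routes traffic on trees with bounded overlap. Section V uses the cables to absorb this overlap and proves the main results. Section VI concludes.

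## II. Definitions and Notations

A *network* is a connected undirected loopless multigraph $G=(V,E)$ with one edge for each fiber. There are $N$ *requests*, each a pair of vertices, with repetitions allowed. A *fractional route* is a probability distribution on finitely many walks between the ends of a request. The *load* of a family of weighted walks is the largest total weight with which an edge is traversed. We shorten walks to paths whenever convenient.

**Definition 2.1:** An *assignment* gives each request a path and a wavelength so that paths of equal wavelength are edge-disjoint. **Min-RWA** minimizes the number of wavelengths. In **Max-RWA**, requests have weights $w_i\ge0$, and we seek a subset of maximum weight that has an assignment on $W$ wavelengths.

A *tree decomposition* gives each node of a tree a vertex set, called its *bag*, so that every edge lies in a bag and the bags containing any vertex form a subtree. The *treewidth* is at most $r$ if bags of size $r+1$ suffice. We assume $r\ge1$. For fixed $r$, such a decomposition can be computed efficiently [1].

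We also use hypergraphs, in which a path may cross an edge between any two of its vertices. Paths are *disjoint* if no edge is used twice. A *cut* is a vertex set. It *splits* the edges that meet both it and its complement, and its *size* is the number of these edges.

Some edges may be *heavy*, meaning that they have unlimited capacity; the others are *light*. We write $\lambda_H(x,y)$ for the least size of a cut that separates $x$ from $y$ and splits no heavy edge, or $\infty$ if there is no such cut. By Menger's theorem, this is the largest number of $x$–$y$ paths using no light edge twice. The relation $\lambda_H\ge k$ is transitive.

A hypergraph may have designated *terminals*. The *boundary* $\partial T$ of an edge set $T$ consists of its vertices that are terminals or lie in an edge outside $T$.

**Definition 2.2:** A *region tree of order $b$* is a rooted tree with a connected vertex set $X_t$ at each node $t$. The root has region $V$. The regions of the children of $t$ are the components of $G[X_t\setminus Z_t]$, for some nonempty $Z_t\subseteq X_t$. The set $\sigma_t$ of neighbors of $X_t$ outside $X_t$ has at most $b$ vertices.

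Let $G_t$ consist of the edges with an end in $X_t$. A walk in $G_t$ is *inside $t$*. The sets $V_t=Z_t\cup\sigma_t$ form a tree decomposition, with $V_u\cap V_t=\sigma_u$ for each child $u$ of $t$. The *real edges* of $t$ are the edges of $G_t$ with both ends in $V_t$. Every edge is real at exactly one node. A path inside $t$ with ends in $V_t$ consists of real edges and *passages* through child regions.

**Lemma 2.1:** Let a hypergraph have a tree decomposition with bags of size at most $\eta$, and a nonempty terminal set $Y$. Its edges can be divided into at most $5|Y|$ parts, each with at most $2\eta$ boundary vertices.

PROOF. Make the decomposition rooted and binary, with edges assigned to leaves and each leaf having the bag of its parent. For each terminal, mark a non-leaf node containing it, and close the marked set under lowest common ancestors. Fewer than $2|Y|$ nodes are marked. Deleting them leaves at most $4|Y|+1$ subtrees, each adjacent to at most two marked nodes. These subtrees give the parts. □

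**Lemma 2.2:** Let disjoint paths, called *strands*, be divided into bundles, the strands of each bundle having a common end. Any $s$ disjoint paths can be replaced by disjoint paths with the same ends that share edges with at most $2s$ strands of each bundle. Only their original edges and strand edges are used.

PROOF. Treat one bundle at a time, with common end $v$. We work with walks that repeat no edge, and allow a walk to enter and leave an edge at the same vertex. On each touched strand, credit the used edge nearest to $v$ to the walk using it.

Suppose a walk is credited with $e_1,e_2,e_3$, in this order, on strands $Q_1,Q_2,Q_3$. Replace its portion between $e_1$ and $e_3$ by following $Q_1$ to $v$ and then $Q_3$. The added edges were unused. This decreases the number of maximal runs of consecutive edges on a single strand, since the run containing $e_2$ disappears and none is created. Eventually each walk has at most two credits. No edge of another bundle has been added. □

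We call this operation *inserting* the paths into the bundles.

## III. A Network of Link-Disjoint Cables

**Definition 3.1:** A *cable graph* for a hypergraph $H$ is a multigraph $\Gamma$ on $V(H)$. Its edges are *cables* and its components are *clusters*. A cut is *closed* if it is a union of clusters. We call $\Gamma$ *$C$-good* if:

(a) any two clusters are separated by a closed cut of $H$ of size at most $C$;

(b) any paths of $H$ of load at most $c$, each with both ends in one cluster, can be replaced by paths of $\Gamma$ with the same ends and load at most $Cc$.

**Theorem 3.1:** For every $r$ there is $r'$ such that for every $\mu$ there is $C$ with the following property. Every network of treewidth at most $r$ has a $C$-good cable graph of treewidth at most $r'$. Moreover, each cable has $\mu$ paths of $G$ between its ends, called *tracks*, and all tracks of all cables are edge-disjoint.

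It is essential that $r'$ does not depend on $\mu$. The proof occupies this section.

### A. Combining cable graphs

Here $O(\cdot)$ hides constants depending only on $C$ and $\beta$. To verify (b), it suffices to fix a cluster $K$ and treat *$K$-paths*, whose ends are their only vertices in $K$. Once (a) is known, each vertex outside $K$ lies on $O(c)$ of them. Any $O(c)$ paths may be rerouted arbitrarily.

**Lemma 3.1:** Let $\Gamma_i$ be $C$-good for $H_i$, $i=1,2$. If $H_1,H_2$ share no edge and share a set $Y$ of at most $\beta$ vertices, then $\Gamma_1\cup\Gamma_2$ is $O(1)$-good for $H_1\cup H_2$.

PROOF. Let $K,K'$ be distinct clusters of the union. Each consists of $O(1)$ clusters of $\Gamma_1$ and $\Gamma_2$. For each such cluster $J\subseteq K$ of $\Gamma_i$, intersect $O(1)$ closed cuts of $H_i$ to obtain one that contains $J$ and avoids $K'\cup(Y\setminus K)$. The union of these cuts proves (a).

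Only $O(c)$ of the $K$-paths meet $Y\setminus K$, and every other one lies in a single $H_i$. If its ends lie in different clusters of $\Gamma_i$, both clusters meet $Y$, so there are $O(c)$ such paths. Property (b) for $\Gamma_i$ handles the rest. □

Every cable graph is good for a hypergraph with boundedly many edges. Thus Lemma 3.1 also lets us add boundedly many edges of bounded size, and boundedly many cables.

**Lemma 3.2:** Let $(V_t)$ be a rooted tree decomposition of $H$, with the edges partitioned into sets $H_t$ lying in $V_t$. Let $\sigma_t$, the intersection of $V_t$ with the parent bag, have size at most $\beta$. Let $\Gamma_t$ be a cable graph on $V_t$, and let the subscript $\ge t$ denote a union over the subtree of $t$. Suppose:

(i) any two vertices of $\sigma_t$ are joined by a cable common to $\Gamma_t$ and its parent, or are separated by a $\Gamma_{\ge t}$-closed cut of $H_{\ge t}$ of size at most $C$;

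(ii) $\Gamma_t$ is $C$-good for $H_t$ together with one edge $\sigma_u$ for each child $u$.

Then $\Gamma=\bigcup_t\Gamma_t$ is $O(1)$-good for $H$, and its treewidth is at most the largest treewidth of a $\Gamma_t$.

PROOF. By (i), each component of $\Gamma_{\ge u}$ meets the rest of $\Gamma$ in a clique of the parent's cable graph. This proves the treewidth bound. It also shows that vertices of $V_t$ connected in $\Gamma_{\ge t}$ are connected in $\Gamma_t$.

*(a)* Given clusters $K,K'$, let $t$ be the highest node whose bag meets $K$. We may assume that the corresponding node for $K'$ is not a proper descendant of $t$. Then $K\cap V_t$ is a cluster of $\Gamma_t$. By (ii), it lies in a closed cut $U\subseteq V_t$ of size at most $(\beta+1)C$ that avoids $\sigma_t\cup K'$.

Extend $U$ below each child $u$. If $\sigma_u$ is not split, put the whole subtree on its side. For each of the $O(1)$ other children, unions and intersections of the cuts in (i) give a closed extension of size at most $\beta^2C$.

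*(b)* Call a $K$-path *exceptional at $t$* if it meets $\sigma_t\setminus K$, or if it lies in $H_{\ge t}$ and joins different clusters of $\Gamma_{\ge t}$. In the second case both clusters meet $\sigma_t$. By (a) and (i), $O(c)$ paths are exceptional at each node.

Let a $K$-path $P$ have ends $x,x'$ and end edges in $H_s,H_{s'}$. Among the common ancestors of $s,s'$, let $h$ be the lowest for which $\Gamma_{\ge h}$ connects $x$ to $x'$. At every $t\ne h$ on the tree path from $s$ to $h$, the path $P$ is exceptional, and the cluster of $x$ in $\Gamma_{\ge t}$ meets $\sigma_t$. We can therefore route from $x$ through these successive graphs $\Gamma_t$ to a vertex $y\in V_h$. Define $y'$ similarly. These portions have load $O(c)$.

It remains to join $y$ to $y'$ in $\Gamma_h$. Do this arbitrarily if $P$ is exceptional at $h$. Otherwise $P$ lies in $H_{\ge h}$. Replacing each of its maximal subpaths in a child's $H_{\ge u}$ by the edge $\sigma_u$ gives a $y$–$y'$ walk. Only paths exceptional at $u$ use $\sigma_u$. After shortening, these walks have load $O(c)$, and (ii) applies. □

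### B. Sweeps

**Definition 3.2:** A *$(p,g)$-sweep* is an ordered partition of the edges into *slices*, with a set $B_i$ of at most $p$ *hubs* for each index $i$. Among the edges in slices $i,i+1,\ldots$, at most $g$ contain a vertex outside $B_i$ that occurs in an earlier slice, and none of these edges is heavy. Given several sweeps, a *cell* is an intersection of one slice from each.

**Lemma 3.3:** Suppose a graph has $\Lambda$ edge-disjoint $a$–$a'$ paths, and $p$ divides $\Lambda$. There are $\Lambda$ such paths and a $(p,\Lambda)$-sweep in which every vertex other than $a,a'$ that lies on more than $\Lambda/p$ paths occurs in at least two slices.

PROOF. Split each $v\ne a,a'$ into $v^-,v^+$, joined by an arc of capacity $\Lambda/p$ and cost zero, and by an unbounded arc of cost one. For $a,a'$, put $v^-=v^+$. Replace each edge $xy$ by unit arcs $x^+y^-$ and $y^+x^-$ of cost zero. An acyclic integral minimum-cost flow of value $\Lambda$ gives the paths.

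Take integer potentials $\pi$ that increase by at most the cost along every residual arc. For an unused vertex, lower $\pi(v^-)$ to $\pi(v^+)$. Then:

- $\pi$ is nondecreasing along every flow path;
- an edge arc that increases $\pi$ carries flow;
- $\pi(v^-)<\pi(v^+)$ requires at least $\Lambda/p$ paths at $v$, and holds whenever there are more.

Put $xy$ in slice $\max\{\pi(x^-),\pi(y^-)\}$, and let $B_i=\{v:\pi(v^-)<i\le\pi(v^+)\}$. Each path crosses level $i$ at most once, so $|B_i|\le p$. An edge counted in Definition 3.2 has $\pi(x^+)<i\le\pi(y^-)$, so there are at most $\Lambda$ of them. Finally, if $\pi(v^-)<\pi(v^+)$, flow enters and leaves $v$ in different slices. □

**Definition 3.3:** An *$(\omega,\Lambda)$-plan* is a cable graph of treewidth at most $\omega$, consisting of a clique on each heavy edge and further *planned* cables. Each planned cable $xy$ has an edge set $T$, its *territory*, with
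$$\lambda_T(x,y)\ge\Lambda(|\partial T|+1).$$
Territories are nested or disjoint, and each edge is in the territories of at most $\omega$ planned cables.

**Lemma 3.4:** Let $H$ have at most $\beta$ terminals, a tree decomposition with bags of size at most $\eta$, and $k$ sweeps of type $(p,g)$ whose cells have at most $n$ vertices each. For every $\Lambda$, it has a $C$-good $(\omega,\Lambda)$-plan. Here $\omega$ depends only on $\eta,k,p$, and $C$ depends only on the listed parameters.

PROOF. Use induction on $k$, and then on the hub bound of the first sweep.

If $k=0$, the whole hypergraph is one cell. Collect light edges with equal vertex sets into packets of $\Lambda(\eta+1)$ edges. Give each packet a clique of cables, with the packet as territory. Only boundedly many light edges remain, and only these can be split by a cluster. Only $O(c)$ paths use them, and all other paths can follow the cliques. This proves goodness, and $\omega=\eta^2$ suffices.

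Now consider the first sweep. At each index, at most $\gamma=p+\eta g$ vertices occur both in the earlier slices and in the remaining ones. Put $\Lambda_1=\Lambda(\beta+2\gamma+1)+g$. Divide the slices into consecutive *windows* as follows. At the start of window $t$, let $\sigma_t$ be this set of shared vertices. A pair in $\sigma_t$ is *strong* if $\lambda\ge2\Lambda_1$ in the remaining slices. Both vertices of a strong pair are hubs. The window is the shortest nonempty run of slices in which every strong pair has $\lambda\ge\Lambda_1$. Give each strong pair a cable with this window as territory.

Suppose the window has more than one slice, and delete its last slice. Some strong pair $x,y$ is now separated by a cut $U\ni x$ that splits fewer than $\Lambda_1$ edges, all light. In the slices from the start of the window onward, more than $g$ paths from $x$ to $y$, sharing no light edge, avoid these split edges. Each stays in $U$ until it reaches the deleted slice or a later one. Thus $B_i$ meets $U$ at every intervening index $i$. By symmetry, $B_i$ also meets the complement of $U$. The hub bound therefore drops by one on each side.

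Apply induction to the two sides, if present, and to the last slice, which needs only $k-1$ sweeps. Use $2\Lambda_1$ in place of $\Lambda$, and use their boundaries, of size at most $\beta+3\gamma+\eta\Lambda_1$, as terminals. Let $\Gamma_t$ consist of the resulting plans and the cables for the strong pairs of $\sigma_t$ and $\sigma_{t+1}$.

View each window as the parent of the next. Lemma 3.1 gives condition (ii) of Lemma 3.2. The ends of every cable in $\Gamma_{\ge t}$ have $\lambda\ge2\Lambda_1$ in the slices from window $t$ onward. A minimum cut for a pair that is not strong is therefore closed, which gives (i).

A non-hub shared by the last slice and the two sides has at most $g$ edges in the last slice, all light, so it has no cable in that slice's plan. Deleting at most $3p$ hubs thus leaves a disjoint union of subgraphs of the recursive plans. Each induction step increases the treewidth by at most $3p$ and the territory overlap by at most $p^2$. The induction has depth at most $k(p+1)$, so $\omega$ has the stated dependence. □

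### C. Laying tracks alongside existing paths

**Lemma 3.5:** Let $H$ have a tree decomposition with bags of size at most $\eta$. Suppose we have at most $q$ *commodities*, each a set of paths between two terminals, with all paths disjoint and using only light edges. Put
$$D=4\eta\mu(1+4\omega)^{2\eta^2(q+\omega)},$$
and suppose $H$ has an $(\omega,60\eta^2\omega D)$-plan. Replace each heavy edge by $\omega D$ light copies. There is then a family of disjoint paths containing $\mu$ paths for each planned cable and at least half as many paths as before for each commodity.

PROOF. Process the planned cables in at most $\omega$ rounds, larger territories before those nested in them, with disjoint territories in each round. A processed cable becomes a new commodity with $2\mu$ paths. Copies of a heavy edge belong to the same territories as the original.

Consider a cable with territory $T$. At most $q+\omega$ commodities use $T$. Apply Lemma 2.1 to $T$, with a terminal set consisting of $\partial T$ and the ends in $T$ of all planned cables whose territories contain $T$. It has at most $2\omega(|\partial T|+1)$ vertices.

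Take the $60\eta^2\omega D(|\partial T|+1)$ paths promised by the plan, using a fresh copy for every use of a heavy edge. Cut them at the boundary vertices of the parts. The *type* of a segment is its part and its pair of ends. There are fewer than $20\eta^2\omega(|\partial T|+1)$ types. Hence some path uses only types that have at least $3D$ segments. We need $2\mu$ paths for each type on this path, and it has fewer than $2\eta$ types in any part.

Work in each part separately. Cut the existing commodities in the same way, and group their segments by commodity and pair of ends. Start with $s=4\eta\mu$. While an unmarked group has fewer than $4\omega s$ segments, mark it and add its size to $s$. At the end, $s\le D$.

Begin with the marked segments as the current paths. For each needed type, insert the current paths into its $3D$ segments by Lemma 2.2, and add $2\mu$ untouched segments to them. This gives at most $s$ disjoint paths. Insert these into the unmarked groups, and delete the segments they touch. Each unmarked group loses at most $2s$ segments, which is at most a $1/(2\omega)$ fraction. After shortening the paths, at most $D$ fresh copies of each heavy edge remain in use.

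The new segments concatenate to $2\mu$ paths for the cable. After a whole round, each old commodity supports $1-1/(2\omega)$ times its former flow, by spreading the flow of each group over its surviving segments. Flow integrality gives at least this many disjoint paths on the commodity's own edges. Since $(1-1/(2\omega))^\omega\ge1/2$, the lemma follows. □

### D. Proof of Theorem 3.1

Put $b=2r+2$, $\eta=(r+1)b$, and $p=32b^3$. Take $\omega$ from Lemma 3.4 with $k=b^2$, and put $r'=\omega+b$. Given $\mu$, take $D$ from Lemma 3.5 with $q=b^2$, and choose $\ell\ge1$ with $2^\ell\ge\omega D+\mu b^2$. Define
$$\Lambda_0=0,\qquad \Lambda_j=2^jpb^2(\Lambda_{j-1}+1)\quad(1\le j\le\ell),\qquad g=b2^\ell\Lambda_\ell.$$
Below, *bounded* means bounded in terms of $r$ and $\mu$.

**Step 1: Regions.** We build a region tree of order $b$ from the top down. The *level* of a pair in $\sigma_t$ is the largest $j\le\ell$ for which $\lambda_{G_t}>\Lambda_j$. Having level at least $j$ is an equivalence relation. Its classes with at least two vertices are the *$j$-classes*.

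For each pair of level $j\ge1$, apply Lemma 3.3 to $G_t$ with $\Lambda_j$ paths. This gives at most $b^2$ flows and sweeps. With $\sigma_t$ as terminals, every cell has a bounded boundary. For each cell, let $Y$ consist of this boundary, both ends of every flow edge in the cell that meets the boundary, and one vertex of $X_t$ in the cell. Apply Lemma 2.1 to the cell and $Y$. Let $Z_t$ consist of all boundary vertices of the resulting parts that lie in $X_t$.

Each cell has boundedly many vertices of $V_t$. Each child region lies, with its incident edges, in one part, and so has at most $b$ neighbors. A flow path can enter a child only from a vertex that is not on a cell boundary. Consequently,
$$\text{each child meets at most } b\Lambda_j/p \text{ paths of the flow for a pair of level } j. \tag{1}$$

**Step 2: Models.** The *model* $M_t$ is a hypergraph on $V_t$ with terminals $\sigma_t$. It contains the real edges of $t$. For each child $u$, it also contains $2^j$ light copies of every $j$-class of $\sigma_u$ with $j<\ell$, and every $\ell$-class as a heavy edge. Each child contributes at most $b2^\ell$ light edges.

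Contract the child regions in $G_t$, take a tree decomposition of width $r$, and replace each contracted vertex in a bag by its neighbors. This gives a decomposition of $M_t$ with bags of size at most $\eta$.

Assign the edges contributed by a child to that child's cell. Each sweep then becomes a $(p,g)$-sweep of $M_t$. Indeed, every model edge counted in Definition 3.2 arises from one of the at most $\Lambda_\ell$ edges counted in $G_t$. It cannot be heavy, since a vertex of an $\ell$-class has more than $\Lambda_\ell$ edges into the child. Lemma 3.4 gives an $(\omega,60\eta^2\omega D+g+1)$-plan for $M_t$ with a bounded goodness constant.

**Step 3: Goodness.** Let $\Gamma_t$ be this plan together with the parent's cliques on the $\ell$-classes of $\sigma_t$. Its treewidth is at most $r'$, and Lemma 3.1 gives condition (ii) of Lemma 3.2.

A cut of $G_t$ of size at most $\Lambda_\ell$ splits no heavy edge of $M_t$, and at most $g$ light edges. Thus the ends of every cable of $\Gamma_t$ have $\lambda_{G_t}>\Lambda_\ell$. The same holds for the cables of all descendants, which gives (i). Hence $\Gamma=\bigcup_t\Gamma_t$ has the required goodness and treewidth.

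**Step 4: Tracks.** Proceed from the top down. Node $t$ receives *calls*, which are pairs of $\sigma_t$ to be joined by edge-disjoint paths inside $t$. We maintain the invariant that the calls can be charged to classes containing them, with at most $2^j$ charged to each $j$-class. Thus a pair of level $j$ has fewer than $2^{j+1}$ calls, and all pairs of level zero together have at most one.

We claim that a pair of level $j\ge1$ is joined by $8b^22^j$ disjoint paths of light edges in $M_t$. Suppose a separating cut splits fewer light edges. Then fewer than $16b^2$ children have a split $(j-1)$-class. By (1), these children meet at most $\Lambda_j/2$ of the flow paths. Any other child, or real edge, lets at most $b^2(\Lambda_{j-1}+1)$ flow paths cross the cut. Fewer than $8b^22^j$ such children and edges are split, because the $0$-class of a child is all of $\sigma_u$. They account for fewer than $\Lambda_j/2$ paths, a contradiction.

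Choose one light path for the level-zero call, if there is one. Process the pairs of positive level in nondecreasing order of level. At level $j$ there are at most $2b^22^j$ current paths. Insert them into the paths supplied by the claim, and add $2^{j+2}$ untouched paths for this pair.

Lemma 3.5 now gives disjoint paths for all calls and $\mu$ paths for each planned cable. Each use of a child's edge becomes a call to that child. For each cable in the clique on a heavy edge, issue $\mu$ further calls. An $\ell$-class receives at most $\omega D+\mu b^2\le2^\ell$ calls, so the invariant is preserved. Each real edge is used at most once. This proves Theorem 3.1. □

The *torso* $H_t$ of a region tree consists of the real edges of $t$ and one *virtual edge* for each child $u$ and pair in $\sigma_u$. A *connector* $S_t$ is a connected subgraph of $G_t$ containing $\sigma_t$. A vertex ordering has *width* at most $p$ if, for every vertex $y$, at most $p$ earlier vertices have a neighbor equal to or later than $y$.

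**Corollary 3.1:** Every network of treewidth at most $r$ has a region tree of bounded order, connectors of bounded total load, and orderings of bounded width for all torsos. The bounds depend only on $r$.

PROOF. Run the construction with $\mu=1$ after replacing each edge by $\Lambda_\ell+1$ copies. Every pair in $\sigma_t$ has level $\ell$. The tracks of the clique on $\sigma_t$ lie inside $t$ and give its connector.

Order the cells lexicographically by their slice indices, and order $V_t$ by first cell. Both ends of each torso edge lie in a common cell. A vertex occurring before and after a given cell lies on the boundary of one of that cell's slices. There are boundedly many such vertices, and boundedly many vertices of $V_t$ in the cell itself. □

## IV. Routing on Trees of Tunnels

**Definition 4.1:** A *layout* is a forest whose nodes are mapped to vertices of $G$ and whose edges, called *tunnels*, are mapped to corresponding walks. A *hop* is a path in the forest. A multigraph is *$\alpha$-treelike* if, for every integer $L\ge1$, any requests with fractional routes of load at most $L$ have a layout in which:

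- the tunnels have load at most $\alpha$;
- each request is served by concatenating at most $\alpha$ hops;
- each tunnel belongs to at most $\alpha L$ of these hops.

**Theorem 4.1:** For every $r$ there is an integer $\alpha(r)$ such that every multigraph of treewidth at most $r$ is $\alpha(r)$-treelike.

**Lemma 4.1:** Items of size at most $L$, placed on a rooted tree, can be divided into groups spanned by edge-disjoint subtrees. Every group is *full*, with size in $[L,2L)$, except possibly one smaller group whose subtree contains the root.

PROOF. Work upward. At each vertex, add its items and the remainders from its children one at a time. Close a group whenever the size reaches $L$, and pass the remainder to the parent. □

**Lemma 4.2:** If $G-A$ is $\alpha$-treelike and $|A|=a$, then $G$ is $3(a+1)\alpha$-treelike.

PROOF. For each request, at least $1/(a+1)$ of its route either avoids $A$ or meets one particular $z\in A$. Keep this part and rescale, giving load at most $L'=(a+1)L$. Use the hypothesis for the requests that avoid $A$.

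Split the requests assigned to $z$ at $z$, and group their other ends by Lemma 4.1 on a spanning tree rooted at $z$, with parameter $L'$. The root of each full group can send one unit to $z$ by averaging, over $L'$ members, the tree path to the member followed by its route. This single-sink flow has load at most two and can be made integral. Use each group's subtree, with its path to $z$, as a tree of the layout. For each $z$, these tunnels have load at most three and carry at most $2L'$ hops each. □

In the next four lemmas, fix a region tree of order $b$ with connectors of total load at most $\kappa$. Here $O(\cdot)$ hides constants depending only on $b,\kappa$. A path inside $t$ with ends in $V_t$ *projects* to $H_t$ by replacing passages with virtual edges.

**Lemma 4.3:** Suppose each node $t$ has weighted paths inside $t$ with ends in $V_t$, of total load at most $\rho$, where $\rho\ge1$. Let $y(e)$ be the load that the paths of $t$ project onto $e\in H_t$. Every torso edge $e$ can be given $\lfloor y(e)\rfloor+1$ walks between its ends, inside its node, with total load $O(\rho)$.

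PROOF. A real edge represents itself. For a virtual edge of child $u$, use one path in $S_u$ and issue $\lfloor y(e)\rfloor$ calls to $u$, supported by passages of this total weight.

Process the calls from the top down. At a node, the calls for each pair form a flow of integral value in the torso. Round each of these flows, so that an edge of total fractional load $z$ is used at most $z+b^2$ times. For a virtual edge, pass up to $\lfloor z\rfloor$ uses to the child as calls, supported by passages of the same weight. Send the other uses, at most $b^2+1$, along the connector.

Supports are always portions of the original weighted paths, so their load never exceeds $\rho$. Each edge is real only once, and each connector is used $O(1)$ times. □

An *escape* $(s,t)$, where $t$ is not the root and $s\in X_t\cup\sigma_t$, asks for a walk inside $t$ from $s$ to any vertex of $\sigma_t$. We call $t$ its *target*. Its fractional routes may be assumed to stop at their first vertex outside $X_t$.

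We use the following form of the rounding theorem of Karp *et al.* [15]. Let $A$ be a nonnegative matrix with column sums at most $\Delta$. Partition its columns into classes, and let $x\ge0$ sum to one on each class. In polynomial time one can choose a column from each class so that their sum is at most $Ax+\Delta$ in every coordinate.

**Lemma 4.4:** Escapes with fractional routes of load at most $\rho$, where $\rho\ge1$, have integral routes of load $O(\rho)$.

PROOF. Ignore escapes that start outside their target region. Below each node $t$, add a leaf for every $s\in Z_t$, with empty region and $\sigma=\{s\}$. The *chain* of escape $i$ runs from its starting leaf up to, but excluding, its target. The *port* of a path at $u$ is its first vertex outside $X_u$. Its *step* at a chain node $u$ runs from its port $x$ at $u$ to its port $y$ at the parent, and has *type* $(u,x,y)$.

Let $f_i(e)$ be the probability that $i$ uses type $e$. Put $f(e)=\sum_i f_i(e)$ and $h_i(u)=\sum_e f_i(e)/f(e)$, summing over the types used at $u$. Then $\sum_i h_i(u)\le b^2$.

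If $h_i$ sums to at least one over the chain, take the shortest top segment on which it does so. By Hall's theorem, we can choose a node $c_i$ in each such segment, with no node chosen more than $b^2$ times. For other escapes, let $c_i$ be the starting leaf. Steps at or above $c_i$ are *upper*, and the others are *lower*.

*Upper steps.* For each escape, the sum of $1/f(e)$ over its upper steps has expectation at most $2b^2$. Condition on this sum being at most $4b^2$, which at most doubles probabilities. The rounding theorem chooses a sequence of upper types for each escape so that type $e$ is chosen at most $(2+4b^2)f(e)$ times. The chosen steps therefore have fractional routes of load $O(\rho)$. In each torso they form at most $b$ single-sink flows with integral supplies. Round these flows.

*Lower steps.* Let $m_u$ escapes have a lower step at $u$. In $H_t$, combine the lower steps at all children into one flow. It has a source of supply $m_u$ joined to $\sigma_u$ for each child $u$, and a sink joined to $\sigma_t$. Take an integral flow in which every arc is rounded up or down, and decompose it into paths.

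At a vertex of $\sigma_u$, the fractional lower flow departing into the parent's torso is at most the lower flow arriving from $H_u$. After rounding, departures exceed arrivals by at most one. Assign escapes to the paths from the bottom up. At a non-leaf node $u$, at most $b^2$ escapes have $c_i=u$, and they cross $S_u$ to their chosen upper steps. The other $m_u$ escapes take the departing paths. All but $b+b^2$ of them can depart where they arrived, and the rest cross $S_u$.

Each connector is used $O(1)$ times. The use of each torso edge exceeds its fractional load by $O(1)$. Lemma 4.3 converts the torso paths into walks of $G$. □

**Lemma 4.5:** Escapes with fractional load at most an integer $L\ge1$ can be served by at most two hops each, with tunnels of load $O(1)$ and at most $2L$ hops per tunnel.

PROOF. Keep the added leaves, and fix $x_u\in\sigma_u$ for each non-root node $u$. Every nontrivial escape is initially *released* at its leaf. Process the non-root nodes from the bottom up.

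Among the escapes released at $u$, let $R_u$ consist of the $L$ with highest targets, or all of them if there are fewer. They travel along $S_u$ to $x_u$. The others *wait* where they were released.

At node $t$, group the sets $R_u$ of its children by Lemma 4.1 on a spanning tree of $H_t$ rooted at $x_t$. Represent its virtual edges by paths in connectors. For a full group $Q$, let $\tau(Q)$ be its $L$th highest target. The group travels to the root of its subtree and takes a common *line*, which is an escape route to $\tau(Q)$. The smaller group has a trivial line at $x_t$, with $\tau(Q)=t$. A member with target at or below $\tau(Q)$ finishes at the first vertex of the line outside its target region. The others are released at $\tau(Q)$, at the end of the line.

To route the line of a full group fractionally, average over its $L$ highest members. For a member of $R_u$, follow the group's subtree to $x_u$, cross $S_u$ to the member's port, and follow its original route to its port at $\tau(Q)$. Successive groups use disjoint portions of that route. The total load is $O(1)$, so Lemma 4.4 gives integral lines of load $O(1)$.

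These movements form a forest. Use separate copies of all group subtrees and lines, and merge the lines that end at the same node $u$ and vertex $x$. Join each such end to a node representing $x_u$, and attach that node to its group's subtree. Every forest node has at most one outgoing tunnel, and there is no directed cycle. Each tunnel carries at most $2L$ escapes. This gives the first hops, whose total load is $O(L)$.

Now sort the escapes waiting at node $u$ and vertex $x$ by decreasing target height. Divide them into blocks $B_1,B_2,\ldots$ of size $L$, with the last possibly smaller. Put $B_0=R_u$, which has $L$ members. Give each $B_j$, $j\ge1$, a line from $x$ to its highest target. We route this line fractionally by averaging over the members of $B_{j-1}$, whose targets are all high enough.

For $j\ge2$, follow the member's first hop backward and then its original route. Each escape is used in this way at most once. For $j=1$, cross $S_u$ and follow the member's original route from its port at $u$. The group $Q$ containing $R_u$ is full, and $\tau(Q)$ is at least as high as every target in $B_1$. Hence the portions of a route used in this way at different nodes are disjoint. At a single node they are used for at most $b$ choices of $x$.

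The fractional load is again $O(1)$. Lemma 4.4 supplies the lines, which serve as the second hops. □

**Lemma 4.6:** If every multigraph obtained by replicating edges of a torso is $\alpha$-treelike, then $G$ is $O(\alpha)$-treelike.

PROOF. For each request, choose a lowest node $t$ such that at least half of its route stays in $X_t$. If an end lies in a child region $X_u$, more than half of the route leaves $X_u$. This supplies a fractional escape from that end to $u$. These escapes have load at most $4L$. Serve them by Lemma 4.5.

What remains of the request joins two vertices of $V_t$. It has a fractional route inside $t$: go backward along one escape, follow the rescaled part of the original route that stays in $X_t$, and go forward along the other escape. These routes have load at most an integer $L'=O(L)$.

Divide their weights by $L'$ and apply Lemma 4.3. Replace each torso edge by $\lfloor y(e)\rfloor+1$ copies. The projected requests then have load at most $L'$. Take their layouts, and replace each copy by its walk in $G$. The tunnels have load $O(\alpha)$ and carry $O(\alpha L)$ hops each, and every request uses at most $\alpha+4$ hops. □

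PROOF OF THEOREM 4.1. Components can be treated separately. By Corollary 3.1 and Lemma 4.6, it suffices to treat connected multigraphs with an ordering of width at most $p$. We use induction on $p$. For $p=0$ there are no edges.

Build a region tree by letting $Z_t$ be the shortest nonempty initial segment of $X_t$ such that some component of $G[Z_t]$ is adjacent to all of $\sigma_t$. The vertices of $\sigma_t$ always precede $X_t$, so the order is at most $p$. The chosen components, with their edges to $\sigma_t$, are edge-disjoint connectors.

Let $z$ be the last vertex of $Z_t$. Delete from the torso the set $\sigma_t$, the vertex $z$, and all vertices of $Z_t$ with a neighbor after $z$. This deletes at most $2p+1$ vertices and all virtual edges, leaving a subgraph of $G[Z_t\setminus\{z\}]$.

By minimality, each component $Y$ of the latter graph has no neighbor at some $a\in\sigma_t$. Follow a path from $a$ through $X_t$ toward $z$, stopping at the first vertex equal to or later than $z$. This path avoids $Y$, starts before $Y$, and ends after it. It accounts for one unit of width at every vertex of $Y$, so $Y$ has width at most $p-1$. Lemmas 4.2 and 4.6 complete the induction. □

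## V. A Constant-Factor Algorithm for RWA

We use two elementary facts. First, a graph with an orientation of outdegree at most $d$ can be colored with $2d+1$ colors. Second, if two paths in a rooted forest share an edge, then one contains a topmost edge of the other, and a path has at most two topmost edges.

The requests in a layout from Definition 4.1 can therefore be colored with $4\alpha^2L$ colors so that equal colors share no tunnel. Each color class has paths of load at most $\alpha$. It remains to remove this constant overlap.

**Lemma 5.1:** In a network of treewidth at most $r$, requests having paths of load at most $c$ have an assignment whose number of wavelengths depends only on $r$ and $c$.

PROOF. Here $O(1)$ depends only on $r,c$. Apply Theorem 3.1 with $\mu=\alpha(r')$. Contract the clusters in $G$, and root a Gomory–Hu tree [13] of the resulting multigraph. Each edge of this tree defines a minimum cut between its ends. Thus the union $U_K$ of the clusters in the subtree of $K$ has at most $C$ outgoing edges. Let $\mathcal P_K$ consist of the given paths for which $K$ is the lowest cluster such that the path lies in $U_K$.

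*Objects.* Fix $K$. If a path of $\mathcal P_K$ meets $K$, its *stubs* run from its two ends to the nearest vertices of $K$ along it. Otherwise the entire path is one stub. Cut the tracks of the cables of $K$ at all vertices of $K$, and call the resulting subpaths that lie in $U_K$ *pieces*. Stubs and pieces are *objects*, and two objects are adjacent if they share a vertex outside $K$.

Every such vertex lies in $U_J$ for a child $J$ of $K$, and every object through it uses an edge leaving $U_J$. Hence at most $(c+1)C$ objects contain it. Objects remain connected when their vertices in $K$ are removed. Replacing each vertex outside $K$ in a bag by the objects containing it shows that the adjacency graph has treewidth less than $d=(r+1)(c+1)C$. Orient this graph with outdegree at most $d$.

*New routes.* From each end of a path in $\mathcal P_K$, follow its stub until reaching $K$ or a piece that points to this stub. Call this portion *retained*. In the second case, continue along the piece to $K$, and call the continuation a *ramp*. If neither event occurs, retain the whole path.

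Each piece carries at most $2d$ ramps. The two vertices reached in $K$ are joined by a walk along the ramps and the original path, and these walks have load $O(1)$. By goodness, the corresponding requests have load $O(1)$ in $\Gamma$. Apply Theorem 4.1 in $\Gamma$. Its tunnels traverse each cable at most $\mu$ times, so every traversal can have its own track. Call the resulting middle portion of a route its *run*.

Every piece is used by $O(1)$ ramps and runs, and all new routes together have load $O(1)$. Thus only $O(1)$ routes from $\mathcal P_K$ leave $U_K$. Restore their original paths. Now every route from $\mathcal P_K$ lies in $U_K$, and none lies within $U_J$ for a child $J$.

*Conflicts.* We orient all pairs of routes that share an edge, with outdegree $O(1)$. If the routes belong to different families, their clusters are comparable. Orient from the lower cluster $K$ to the higher one. The latter route uses an edge leaving $U_K$, so there are $O(1)$ choices. Within $\mathcal P_K$, orient conflicts with restored routes toward those routes. Four cases remain.

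1. Two runs share an edge only if they share a tunnel. Use the topmost-edge orientation.
2. If a ramp meets a ramp or a run, orient away from the ramp. Its piece has $O(1)$ users.
3. If two retained portions share an edge, their stubs are adjacent. Use the orientation of the objects.
4. If a retained portion shares an edge with a ramp or run, its stub points to the corresponding piece, by the stopping rule. Orient toward the $O(1)$ users of each of these at most $d$ pieces.

The conflict graph is therefore colorable with $O(1)$ colors. □

**Algorithm 1** TW-RWA

- **Step 1.** Find fractional routes of minimum load by linear programming. Let $L$ be this load, rounded up.
- **Step 2.** Construct the layout of Theorem 4.1, and divide the requests into $4\alpha(r)^2L$ classes of load at most $\alpha(r)$.
- **Step 3.** Construct the cables and tracks of Theorem 3.1 with $\mu=\alpha(r')$.
- **Step 4.** Reroute and color each class by Lemma 5.1, using a separate set of wavelengths for each class.

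**Theorem 5.1:** For every $r$ there is an integer $C(r)$ with the following property. In an undirected network of treewidth at most $r$, requests with fractional routes of load at most an integer $L$ have an assignment on at most $C(r)L$ wavelengths. For fixed $r$, Algorithm 1 finds it in polynomial time and is a $C(r)$-approximation for Min-RWA.

PROOF. The wavelength bound follows from Lemma 5.1. The value $L$ in Step 1 is a lower bound on the optimum and is at most $N$.

The constructions use tree decompositions, flows, cuts, matchings, linear programming, and the polynomially many replacements in Lemma 2.2. Region trees have at most as many nodes as the graph has vertices. The inductions in Lemma 3.4 and Theorem 4.1 have bounded depth. In Lemma 4.3, supports are split without rescaling, so their sizes and bit lengths remain polynomial. □

The fractional relaxation of Max-RWA sends $x_i\in[0,1]$ units for each request, with load at most $W$, and maximizes $\sum_iw_ix_i$.

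**Theorem 5.2:** For fixed $r$, on undirected networks of treewidth at most $r$, a polynomial-time algorithm for Max-RWA obtains at least $1/(4C(r))$ of the fractional optimum, for all nonnegative weights and all $W\ge1$.

PROOF. We may assume $W\le N$. Let $x$ be optimal, with value $\Phi\ge\max_iw_i$. Extend each request by a private pendant edge, which preserves the treewidth bound. Take $n_i=\lfloor2Nx_i\rfloor$ copies of request $i$. They have fractional load at most $2NW$, and $\sum_iw_in_i\ge N\Phi$.

Theorem 5.1 divides the copies into $2C(r)NW$ wavelength classes. The pendant edges force copies of the same request into different classes. Choose $W$ classes independently and uniformly. Request $i$ is covered with probability at least
$$1-e^{-n_i/(2C(r)N)}\ge\frac{n_i}{4C(r)N}.$$
The expected weight is at least $\Phi/(4C(r))$. Conditional expectations make the choice deterministic. □

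For $W=1$, this is a constant-factor approximation for maximum-weight edge-disjoint paths, with no violation of capacities.

**Corollary 5.1:** For a minor-closed family of undirected topologies, the optimal number of wavelengths is at most a constant times the load, for all requests, if and only if the family has bounded treewidth.

PROOF. Sufficiency is Theorem 5.1. A minor-closed family of unbounded treewidth contains every planar graph [19]. It therefore contains the examples of [12], in which arbitrarily many requests have paths of load two, but no two requests have edge-disjoint paths. □

## VI. Conclusions

On undirected networks of fixed treewidth, splitting traffic and converting wavelengths together save only a constant factor over one-hop lightpaths. Both forms of RWA have constant-factor approximations on these networks, with arbitrary traffic weights and no additional fibers.

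The constant $C(r)$ obtained here is very large, so the algorithm is not yet a practical replacement for the heuristic of [10]. The examples of [12] show that any such constant must grow at least linearly with $r$. Whether a polynomial dependence on $r$ is possible remains open.
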